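# Strong Convergence of the Proximal Point Algorithm for the Inclusion Problem: A Complete Classification of the Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $M$ be a maximal monotone operator with a zero in a real Hilbert space. We determine how the step sizes affect strong convergence of the proximal point algorithm from all starting points and starting indices. Each positive nonsummable step sequence defines a norm on nonincreasing functions of one variable. Sequences with equivalent norms give strong convergence for the same operators. In infinite dimensions there is no further relation: if no member of one countable family of sequences is equivalent to a member of another, then some operator has this convergence property for the whole first family and for no member of the second. Hence no step sequence is strictly better than another in this respect. We also treat the forward–backward method and, for steps bounded away from zero, its inertial form under a summability condition on the inertial term.

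**Keywords:** strong convergence; proximal point algorithm; step size; asymptotic equivalence; inertial forward–backward method; maximal monotone operator

## 1. Introduction

Let $M$ be a maximal monotone operator on a real Hilbert space $H$. The inclusion problem asks for a point $\hat x$ with

$$0\in M\hat x. \tag{1}$$

We always assume that a solution exists. Writing $J_r^M=(I+rM)^{-1}$, the proximal point algorithm is

$$x_n=J^M_{\lambda_n}x_{n-1}. \tag{2}$$

If $M=A+B$, where $A$ is $\alpha$-inverse strongly monotone and $B$ is maximal monotone, one may use the forward–backward mapping $T_r=J_r^B(I-rA)$ instead.

Rockafellar [1] proved weak convergence of (2) when $\inf\lambda_n>0$, and Brézis and Lions [2] when $\sum\lambda_n^2=\infty$. Güler [3] showed that strong convergence can fail; see also [4–6]. An anchor term restores it [7]. Takahashi, Takahashi and Toyoda [8] combined an anchor with a fixed-point constraint, assuming $\lambda_{n+1}-\lambda_n\to0$. Cholamjiak, Kesornprom and Pholasa [9] removed this assumption. They also studied the following scheme, which has no anchor:

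$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)ST_{\lambda_n}y_n. \tag{3}$$

**Theorem 1** ([9]). *Let $S$ be a nonexpansive self-mapping of a closed convex set containing $\operatorname{dom}B$, with $F(S)\cap(A+B)^{-1}0\ne\emptyset$. Suppose that $\beta_n$, $\lambda_n$ and $\theta_n$ stay in compact subsets of $(0,1)$, $(0,2\alpha)$ and $[0,1)$, respectively, and that*

$$\sum_n\theta_n\|x_n-x_{n-1}\|^2<\infty. \tag{4}$$

*Then (3) converges weakly to a point of $F(S)\cap(A+B)^{-1}0$.*

Without an anchor, strong convergence holds for some operators and fails for others. Does the choice of parameters affect which case occurs? Is one choice better than another?

The closest earlier results compare an iteration with the flow $-\dot x\in Mx$. Passty [10] and Sugimoto and Koizumi [11] obtained asymptotic equivalence for steps in $\ell^2\setminus\ell^1$. Contreras and Peypouquet [12] did the same for forward–backward iterations. Güler [3] dispensed with square summability for subdifferentials. See [13] and [14, Section 8] for this theory. For a general operator, these results do not compare step sequences outside $\ell^2$.

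In this paper we compare all positive nonsummable sequences $\lambda=(\lambda_n)$. Put $t_0=0$, $t_n=\lambda_1+\dots+\lambda_n$ and

$$\|\varphi\|_\lambda=\Big(\sum_{n\ge1}\Big(\int_{t_{n-1}}^{t_n}\varphi\Big)^2\Big)^{1/2},\qquad\varphi\ge0. \tag{5}$$

Call two sequences equivalent if their norms are comparable on bounded nonincreasing functions. We prove the following, where strong convergence refers to all starting points and indices.

(i) Equivalent sequences give strong convergence of (2) for the same operators (Theorem 2).

(ii) In infinite dimensions, inequivalent sequences are independent, even for countable families (Theorem 3). For example, passing from $\lambda_n=1$ to $\lambda_n=n$ creates strong convergence for one operator and destroys it for another.

(iii) For $S=I$, all sequences allowed by Theorem 1 converge strongly if (2) does so for $A+B$ with unit steps. Otherwise, the on-line inertia rule of [9, Remark 3] cannot guarantee strong convergence (Theorem 4).

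Several ideas come from earlier work. Lemma 1 is a relative of Kobayashi's inequality [15]. Lemma 2 uses a layer decomposition familiar from inequalities for monotone functions [16]. Prescribing a motion near a sphere and then extending the operator is a method of [4,6], and separated time scales occur in [5]. The repeated small rotations in Section 4 are borrowed from interaction-free measurement [17]. The change of variable in Section 5 follows Attouch and Cabot [18].

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, and $f\asymp g$ if $f/g$ lies between two positive constants. We use these standard facts [19,20].

- **(F1)** Resolvents of maximal monotone operators are everywhere defined and firmly nonexpansive. If $F:H\to H$ is firmly nonexpansive, then $F^{-1}-I$ is maximal monotone.
- **(F2)** A sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other. A maximal monotone operator with bounded range is everywhere defined.
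- **(F3)** A monotone operator with domain in a closed convex set has a maximal monotone extension with domain in that set.

A *schedule* is a positive sequence $\lambda$ with infinite sum. Its intervals are $I_n=(t_{n-1},t_n]$. The constant schedule $\lambda_n=1$ is denoted by $\mathbf 1$.

Let $\mathcal D$ be the set of bounded nonincreasing functions $(0,\infty)\to[0,\infty)$. We write $\lambda\preceq\mu$ if $\|\varphi\|_\lambda\le C\|\varphi\|_\mu$ for some $C$ and all $\varphi\in\mathcal D$. We write $\lambda\sim\mu$ if also $\mu\preceq\lambda$. The norm (5) is monotone and is at most $\int\varphi$. Put

$$V_\lambda(t)=\|1_{(0,t]}\|_\lambda^2,\qquad\text{so that}\qquad V_\lambda(t_n)=\sum_{k\le n}\lambda_k^2.$$

A *$\lambda$-orbit* is a sequence $(x_n)_{n\ge N}$ satisfying (2) for $n>N$. *The $\lambda$-orbit of $u$* has $N=0$ and $x_0=u$. Let $\mathrm{SC}(\lambda)$ be the class of maximal monotone operators on $H$ that have a zero and whose $\lambda$-orbits all converge strongly. If $\operatorname{dom}M=H$, the resolvents are surjective, so it suffices to consider $N=0$.

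Along an orbit, $g_n=(x_{n-1}-x_n)/\lambda_n\in Mx_n$. For $z\in M^{-1}0$,

$$\|x_n-z\|^2=\|x_{n-1}-z\|^2-\|x_n-x_{n-1}\|^2-2\lambda_n\langle g_n,x_n-z\rangle, \tag{6}$$

and the inner product is nonnegative. Moreover,

$$\|x-J_r^Mx\|\le r\|g\|\qquad(g\in Mx), \tag{7}$$

so $\|g_n\|$ is nonincreasing. We interpolate an orbit linearly, with $x(t_n)=x_n$. On $I_n$ its speed is $\|g_n\|$, and $-\dot x\in M(x+(t_n-t)\dot x)$.

Let $(x_n)$ and $(x_n')$ be the $\lambda$-orbits of one point for $M$ and $M+G$. If $Gx_n'\subset\omega\mathbb B$ for all $n$, then

$$\|x_n-x_n'\|\le\omega t_n, \tag{8}$$

because $x_n'=J^M_{\lambda_n}(x'_{n-1}-\lambda_ng)$ for some $g\in Gx_n'$.

**Lemma 1.** *Let $x,y$ be locally Lipschitz curves on $[t_*,\infty)$ with speeds $\varphi,\psi$, extended by zero to $(0,t_*]$. Suppose that $-\dot x\in M(x+a\dot x)$ and $-\dot y\in M(y+b\dot y)$ almost everywhere, with $a(t),b(t)\ge0$. Then, almost everywhere,*

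$$\frac d{dt}\|x-y\|^2\le2(a+b)\varphi\psi-2b\psi^2. \tag{9}$$

*(i) If $x$ interpolates a $\mu$-orbit and $y$ a $\lambda$-orbit, then*

$$\sup_{t\ge t_*}\|x(t)-y(t)\|^2\le\|x(t_*)-y(t_*)\|^2+2\|\varphi\|_\mu\|\psi\|_\mu+2\|\varphi\|_\lambda\|\psi\|_\lambda.$$

*(ii) If $t_*=0$, $-\dot x\in Mx$, and $y$ interpolates the $\lambda$-orbit of $x(0)$, then*

$$\sup_t\|x(t)-y(t)\|^2\le2\|\varphi\|_\lambda\|\psi\|_\lambda,\qquad \|x(t_n)-y_n\|\le\|\varphi\|_\lambda.$$

**Proof.** Monotonicity gives $\langle\dot x-\dot y,x-y\rangle\le-\langle\dot x-\dot y,a\dot x-b\dot y\rangle$, which implies (9).

If $y$ interpolates a $\lambda$-orbit, then $b\psi\le\int_{I_n}\psi$ on $I_n$. Hence $\int b\varphi\psi\le\|\varphi\|_\lambda\|\psi\|_\lambda$. The term with $a$ is estimated in the same way. This proves (i) and the first part of (ii).

In (ii), put $p_k=\int_{I_k}\varphi$ and $q_k=\int_{I_k}\psi$. The integral of (9) over $I_k$ is at most $2p_kq_k-q_k^2\le p_k^2$. Summation gives the second part. □

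Call $\chi\in\mathcal D$ *$\lambda$-simple* if, for some $n\ge1$, it is constant on $(0,t_n]$ and vanishes on $(t_{n+1},\infty)$.

**Lemma 2.** *If $\|\chi\|_\lambda\le C\|\chi\|_\mu$ for all $\lambda$-simple $\chi$, then $\lambda\preceq\mu$.*

**Proof.** The interval $I_1$ meets finitely many intervals of $\mu$. After increasing $C$, the inequality therefore holds also for functions vanishing outside $I_1$.

By monotone convergence it suffices to consider $\varphi\in\mathcal D$ with bounded support. Put $c_0=\sup\varphi$, $c_n=\varphi(t_n)$ and

$$\chi_n=\min\{\varphi,c_{n-1}\}-\min\{\varphi,c_n\}.$$

Then $\chi_1$ vanishes outside $I_1$, the other $\chi_n$ are $\lambda$-simple, and $\sum\chi_n=\varphi$. Also $\int_{I_n}\varphi=\lambda_nc_n+\int_{I_n}\chi_n$. Since the $\chi_n$ are nonnegative,

$$\sum_n\Big(\int_{I_n}\chi_n\Big)^2\le C^2\sum_n\|\chi_n\|_\mu^2\le C^2\|\varphi\|_\mu^2.$$

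For an interval $K$ of $\mu$, the numbers $l_n=|K\cap(0,t_n]|$ are nondecreasing. Expanding the square in the middle gives

$$\sum_{n\ge1}(c_n^2-c_{n+1}^2)l_n^2\le\Big(\sum_{n\ge1}(c_n-c_{n+1})l_n\Big)^2\le\Big(\int_K\varphi\Big)^2.$$

We sum over $K$ and apply the hypothesis to $1_{(0,t_n]}$. This yields

$$\sum_n\lambda_n^2c_n^2=\sum_n(c_n^2-c_{n+1}^2)V_\lambda(t_n)\le C^2\|\varphi\|_\mu^2.$$

Thus $\|\varphi\|_\lambda\le2C\|\varphi\|_\mu$. □

Call $\lambda$ *moderate* if $\lambda_{n+1}^2/V_\lambda(t_n)$ is bounded. This holds whenever $\lambda_n$ or $\lambda_{n+1}/\lambda_n$ is bounded.

**Lemma 3.** *(i) Two moderate schedules are equivalent if and only if $V_\lambda\asymp V_\mu$ on $[1,\infty)$.*

*(ii) An arbitrary schedule satisfies $\lambda\sim\mathbf1$ if and only if $\sum_{k\le n}\lambda_k^2\asymp\sum_{k\le n}\lambda_k$.*

**Proof.** Necessity follows by testing indicator functions. For sufficiency in (i), let a $\lambda$-simple $\chi$ equal $c$ on $(0,t_n]$ and vanish beyond $t_{n+1}$. Then

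$$\|\chi\|_\lambda^2\le c^2\big(V_\lambda(t_n)+\lambda_{n+1}^2\big)\le Cc^2V_\mu(t_n)\le C\|\chi\|_\mu^2.$$

Now use Lemma 2 and symmetry.

In (ii), $\lambda_{n+1}^2\le C(t_n+\lambda_{n+1})$ implies $\lambda_{n+1}^2\le C't_n$. So $\lambda$ is moderate and $t_{n+1}\asymp t_n$. Hence $V_\lambda(t)\asymp t$ on $[1,\infty)$, and (i) applies. □

## 3. Strong Convergence Theorem

**Theorem 2.** *If $\lambda\sim\mu$, then $\mathrm{SC}(\lambda)=\mathrm{SC}(\mu)$.*

**Proof.** Let $M\in\mathrm{SC}(\lambda)$ and $z\in M^{-1}0$. Let $x$ interpolate a $\mu$-orbit. Extend its speed $\varphi$ to the left by its first value. Then $\varphi\in\mathcal D$, and $\|\varphi\|_\mu<\infty$ by (6). Hence $\|\varphi\|_\lambda<\infty$.

Let $N$ be large, and suppose that $t_N=\lambda_1+\dots+\lambda_N$ lies in the $m$-th interval of $\mu$. Start a $\lambda$-orbit at index $N$ with $y_N=x_m$. By (7), its speed $\psi$ is at most $\varphi(t_N)$. Extending $\psi$ by $\varphi$ on $(0,t_N]$ therefore gives an element of $\mathcal D$. By (6),

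$$\|\psi\|_\lambda^2\le\|\varphi\|_\lambda^2+\|x_m-z\|^2.$$

Since $\lambda\sim\mu$, both $\|\psi\|_\lambda$ and $\|\psi\|_\mu$ are bounded by a constant $K$ independent of $N$.

Put $\varphi_N=\varphi1_{(t_N,\infty)}$. Lemma 1(i) gives

$$\sup_{t\ge t_N}\|x(t)-y(t)\|^2\le\|x_m-x_{m-1}\|^2+2K\big(\|\varphi_N\|_\mu+\|\varphi_N\|_\lambda\big).$$

The right side tends to zero as $N\to\infty$. Each curve $y$ converges strongly, so $x(t)$ is Cauchy as $t\to\infty$. Thus $M\in\mathrm{SC}(\mu)$. The reverse inclusion follows by symmetry. □

## 4. Separation Theorem

**Theorem 3.** *Let $H$ be infinite-dimensional. Let $\Lambda^+$ and $\Lambda^-$ be nonempty countable families of schedules, with no member of $\Lambda^+$ equivalent to a member of $\Lambda^-$. Then there is an everywhere defined maximal monotone operator $M$ on $H$, with bounded range and $M^{-1}0=\{0\}$, such that:*

*(i) for each $\lambda\in\Lambda^+$, all $\lambda$-orbits converge strongly to $0$;*

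*(ii) for each $\mu\in\Lambda^-$, the $\mu$-orbit of some point does not converge strongly.*

We first construct operators that carry a unit vector to an orthogonal direction, with a loss of norm that depends on the schedule. We then make such operators act one after another.

A *gate* is a maximal monotone operator $G$ on $E=L^2(\mathbb R)$, together with orthogonal unit vectors $e^-,e^+$, such that:

- the graph of $G$ is a cone, and $0\in Ge^+$;
- $\langle y,e^-\rangle\ge0$ for all $y\in\operatorname{dom}G$;
- for every schedule $\sigma$, the $\sigma$-orbit of $e^-$ converges strongly to $\gamma_\sigma e^+$, with $0\le\gamma_\sigma\le1$.

The resolvents of a gate are positively homogeneous. The gate has *speed at most $\varepsilon$* if $Ge^-$ meets $\varepsilon\mathbb B$.

**Lemma 4.** *Let $\lambda,\mu$ be schedules and $0<\varepsilon\le1$.*

*(i) There is a gate of speed at most $\varepsilon$ with $\gamma_\lambda,\gamma_\mu\ge1-\varepsilon$.*

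*(ii) If $\lambda\not\preceq\mu$, there is a gate of speed at most $\varepsilon$ with $\gamma_\mu\ge1-\varepsilon$ and $\gamma_\lambda\le1-2^{-26}$.*

**Proof.** *Step 1: the speed function.* The integrals of $\pi T^{-1}1_{(0,T]}$ over the intervals of $\lambda$ and $\mu$ form a bounded family in $\ell^2\oplus\ell^2$. This family tends weakly to zero as $T\to\infty$. By Mazur's lemma, a convex combination $\varphi_0$ of these functions, with large $T$, satisfies

$$\int\varphi_0=\pi,\qquad \max\{\sup\varphi_0,\|\varphi_0\|_\lambda,\|\varphi_0\|_\mu\}\le\varepsilon/4.$$

In case (i), put $\varphi=\varphi_0$.

In case (ii), Lemma 2 provides $\lambda$-simple functions $\chi$ with $\|\chi\|_\lambda=1$ and $\|\chi\|_\mu$ arbitrarily small. They satisfy $\min\{\lambda_1,\mu_1\}\sup\chi\le\|\chi\|_\mu$. Choose one with $\sup\chi\le\varepsilon/4$ and $\|\chi\|_\mu\le\varepsilon/4$, and put $\varphi=\varphi_0+\chi$. Then $\|\varphi\|_\lambda\le2$.

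*Step 2: an operator with this speed.* Define $\xi(s)\in E$ by

$$\xi(s)(v)=\sqrt{2/\pi}\,\cos(v-s)\,1_{\{|v-s|\le\pi/2\}}.$$

This is a $C^1$ curve with $\|\xi\|=\|\xi'\|=1$. We have $\langle\xi(s),\xi(s')\rangle=k(|s-s'|)$, where

$$k(v)=\frac{(\pi-v)\cos v+\sin v}{\pi}\quad(0\le v\le\pi),\qquad k(v)=0\quad(v\ge\pi).$$

On $[0,\pi]$, $-k'(v)=(1-v/\pi)\sin v\ge0$, and this is at least $v/2$ on $[0,1]$. Hence

$$\|\xi(s)-\xi(s')\|\ge\tfrac12\min\{|s-s'|,1\}. \tag{10}$$

Put $\ell(t)=\int_0^t\varphi$, $e^-=\xi(0)$ and $e^+=\xi(\ell(\infty))$. These vectors are orthogonal because $\ell(\infty)\ge\pi$. With $\varphi(0)=\sup\varphi$, consider the cone

$$\Gamma=\big\{\big(r\xi(\ell(t)),-r\varphi(t)\xi'(\ell(t))\big):r,t\ge0\big\}.$$

It is monotone. Indeed, for parameters $(r,t)$ and $(r',t')$ with $t\le t'$, the monotonicity product equals

$$-rr'\big(\varphi(t)-\varphi(t')\big)\,k'\big(\ell(t')-\ell(t)\big)\ge0.$$

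Let $E_+$ be the cone of nonnegative functions. Consider all firmly nonexpansive maps $F:E\to E_+$ such that $F(x+g)=x$ for $(x,g)\in\Gamma$. This set is nonempty by (F3), and it is convex. Since $\|Fx\|\le\|x\|$, it is compact for pointwise weak convergence. The commuting continuous affine maps $F\mapsto r^{-1}F(r\,\cdot)$, $r>0$, preserve it. The Markov–Kakutani theorem gives a common fixed point $F$.

Thus $G_0=F^{-1}-I$ is maximal monotone, its graph is a cone containing $\Gamma$, and $\operatorname{dom}G_0\subset E_+$. We have $0\in G_0e^+$. The curve $x(t)=\xi(\ell(t))$ solves $-\dot x\in G_0x$ with speed $\varphi$. By Lemma 1(ii), the $\mu$-orbit of $e^-$ is eventually within $\varepsilon/2$ of $e^+$. In case (i), so is its $\lambda$-orbit.

*Step 3: the loss in case (ii).* Let $y$ interpolate the $\lambda$-orbit of $e^-$ for $G_0$, with speed $\psi$. We claim that $\|\psi\|_\lambda>2^{-12}$.

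Suppose not. Lemma 1(ii) gives $\|x(t)-y(t)\|\le1/32$ for all $t$. By (10), every bounded interval $K$ then satisfies

$$\int_K\psi\ge\frac12\min\Big\{\int_K\varphi,1\Big\}-\frac1{16}. \tag{11}$$

Let $\chi$ equal $c$ on $(0,T]$, where $T=t_n$, and vanish beyond $t_{n+1}$. With $d=\int_{I_{n+1}}\chi$ we have $c^2V_\lambda(T)+d^2=1$.

If $d\ge1/2$, then (11) on $I_{n+1}$ gives $\|\psi\|_\lambda\ge3/16$, a contradiction.

Otherwise $c\sqrt{V_\lambda(T)}>3/4$. Put $\tau=1/(4c)$, so that $\tau<\sqrt{V_\lambda(T)}\le T$. By (11), $\int_{T-\tau}^T\psi\ge1/16$. Since $\psi$ is nonincreasing, $\psi\ge c/4$ on $(0,T-\tau]$. Therefore

$$\|\psi\|_\lambda\ge\frac c4\Big(\sqrt{V_\lambda(T)}-\tau\Big)\ge\frac18,$$

again a contradiction. This proves the claim. By (6) with $z=0$, we get $\|y_j\|<1-2^{-26}$ for large $j$.

*Step 4: convergence to the exit ray.* Let $P$ be the projection onto $\mathbb R_+e^+$, and put $G=G_0+\eta(I-P)$ with $\eta>0$. All points of this ray are zeros of $G$, and $\langle g,y\rangle\ge\eta\|y-Py\|^2$ for $g\in Gy$.

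By (6), every orbit comes arbitrarily close to the ray, and its distance to each point of the ray is nonincreasing. It therefore converges strongly to a point of the ray. So $G$ is a gate, of speed at most $\varepsilon/2+\eta$.

The orbits of $e^-$ stay in $\mathbb B$, where $\|y-Py\|\le1$. For small $\eta$, (8) transfers the estimates of Steps 2 and 3 to $G$ at fixed indices, with $\varepsilon$ in place of $\varepsilon/2$. They persist at later indices because $0$ and $e^+$ are zeros. □

If $H\subset H'$, we extend an operator $M$ on $H$ to $H'$ as $MP_H$. This preserves maximal monotonicity, the range, and the orbits of points of $H$.

A *stage* is a triple $(H,M,Q)$. Here $H$ is a separable Hilbert space, $M$ is maximal monotone with bounded range, and

$$Q=\{pe_1+qe_2:p,q\ge0\}\subset M^{-1}0$$

for a specified orthonormal pair $e_1,e_2$. Points of $Q$ are called *states* and are written $(p,q)$. An orbit *reaches* a state within $\delta$ if one of its terms is at distance less than $\delta$ from it. As the inequality is strict, there is always a positive margin.

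An *$\omega$-extension* is a stage $(H',M+G,Q')$, where $H'\supset H$ and $G$ is maximal monotone with range in $\omega\mathbb B$. Successive extensions form an extension, and their sizes add. When we follow an orbit into an extension, we keep its schedule and starting point.

For maximal monotone $G$ with $0\in G0$, define

$$G^\omega=(G^{-1}+N_{\omega\mathbb B})^{-1},$$

where $N$ denotes the normal cone. By (F2), this operator is maximal monotone. Its range lies in $\omega\mathbb B$, and its graph contains every $(x,g)$ in the graph of $G$ with $\|g\|\le\omega$.

**Lemma 5.** *In a stage $(H,M,Q)$, suppose that the $\lambda$-orbit of $u$ reaches $z$ within $\delta$. For all sufficiently small $\omega>0$ the following holds.*

*Let $G$ be maximal monotone on a separable $H'\supset H$. Let $Q'\subset G^{-1}0$ be a quadrant with $P_HQ'\subset Q$. Suppose that $Gz$ meets $\omega\mathbb B$, and that the $\lambda$-orbit $(w_n)$ of $z$ for $G$ satisfies $P_Hw_n\in Q$ and $w_n\to z'\in Q'$. Then $(H',M+G^\omega,Q')$ is an $\omega$-extension in which the $\lambda$-orbit of $u$ reaches $z'$ within $\delta$.*

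**Proof.** Fix $N$ with $\|x_N-z\|<\delta$, and require $2\omega t_N<\delta-\|x_N-z\|$.

By (7), $(w_n)$ has speed at most $\omega$. Also $0\in MP_Hw_n$. Hence $(w_n)$ is an orbit of $M+G^\omega$. Let $(x_n')$ be the orbit of $u$ for this operator. By (8),

$$\|x_N'-w_N\|\le\omega t_N+\|x_N-z\|+\omega t_N<\delta.$$

The distance between these two orbits is nonincreasing, and $w_n\to z'$. Finally, $Q'$ consists of zeros of both summands. □

**Lemma 6.** *In a stage, suppose that the $\lambda$-orbit of one point and the $\mu$-orbit of another reach given states within given tolerances. Each change of states below can be achieved, with the same tolerances, by an extension of arbitrarily small size.*

*(P) Both states are projected by $(p,q)\mapsto(p,0)$.*

*(R) Both states are rotated by one angle, provided that the rotated states have nonnegative coordinates. The new quadrant is orthogonal to the old space.*

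*(D) If $\lambda\not\preceq\mu$, the state of the $\lambda$-orbit is projected by $(p,q)\mapsto(p,0)$, and the other state is unchanged.*

**Proof.** We apply Lemma 5 to both orbits, with one operator that is as slow as the lemma requires.

(P) Take $G=\eta\langle\cdot,e_2\rangle e_2$ with small $\eta>0$. Its orbits from $(p,q)$ stay in $Q$ and tend to $(p,0)$. Let $Q'$ be generated by $e_1$ and a new unit vector orthogonal to $H$.

For the other two changes we glue gates to $H$. To glue along a unit vector $f\in H$, form $H'=H\oplus(E\ominus\mathbb Re^-)$ and identify $e^-$ with $f$. Then $P_Hy=\langle y,e^-\rangle f$ for $y\in E$, and $e^+\perp H$.

(R) Let $f_1,f_2$ be the orthonormal basis of $\operatorname{span}Q$ in which the states have their rotated coordinates. Glue two copies of one gate from Lemma 4(i) along $f_1$ and $f_2$. Let $G$ be their direct sum, and let their exit vectors generate $Q'$.

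Take a state $z=p'f_1+q'f_2$ with schedule $\sigma\in\{\lambda,\mu\}$. If $(y_n)$ is the gate's $\sigma$-orbit of $e^-$, homogeneity shows that the orbit of $z$ for $G$ is $(p'y_n,q'y_n)$. Its projection onto $H$ is $\langle y_n,e^-\rangle z\in Q$, and its limit is $\gamma_\sigma(p',q')$. Choose both numbers $\gamma_\sigma$ so close to $1$ that the initial margins absorb the error.

(D) Glue a gate from Lemma 4(ii) along $e_2$, and let $e_1,e^+$ generate $Q'$. The orbit of $(p,q)$ is $pe_1+qy_n$. Its projection onto $H$ lies in $Q$, and its limit is $(p,\gamma_\sigma q)$.

Repeat this $K$ times. The second coordinate is multiplied by at most $(1-2^{-26})^K$ for $\lambda$, and by a number in $[(1-\varepsilon)^K,1]$ for $\mu$. Choose first $K$ large and then $\varepsilon$ small, according to the initial margins. □

**Proof of Theorem 3.** First let $\Lambda^-=\{\mu\}$. We build the space together with the operator. Begin with $\mathbb R^2$, $M=0$ and $u_*=e_1$.

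*One round.* Suppose that the $\mu$-orbit of $u_*$ reaches $(1,0)$ within $1/2$. Let $\lambda\in\Lambda^+$, let $u$ belong to the current space, and let $\varepsilon>0$. We construct an extension of arbitrarily small size such that:

(a) the $\lambda$-orbit of $u$ reaches $0$ within $\varepsilon$;

(b) the $\mu$-orbit of $u_*$ reaches the new state $(1,0)$ within $1/2$, and the new quadrant is orthogonal to the current space.

First add $\omega\,\partial d_Q$, where $d_Q$ is the distance to $Q$. For small $\omega$, (8) preserves the property of the $\mu$-orbit. The new operator satisfies $\langle g,x\rangle\ge\omega d_Q(x)$ on its graph. By (6), $\sum\lambda_nd_Q(x_n)<\infty$ along the orbit of $u$. So this orbit reaches some state within $\varepsilon$. After (P), the two states are $(r,0)$ and $(1,0)$.

**Case 1:** $\lambda\not\preceq\mu$. Rotate by $\pi/2$, apply (D), and rotate by $-\pi/2$. The states become $(0,0)$ and $(1,0)$.

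**Case 2:** $\mu\not\preceq\lambda$. Put $\vartheta=\pi/(2N)$. Rotate by $\vartheta$ and apply (D) with the roles of the schedules exchanged. Do this $N$ times. After $j$ repetitions the states are

$$r(\cos j\vartheta,\sin j\vartheta)\ \text{ for }\lambda,\qquad(\cos^j\vartheta,0)\ \text{ for }\mu.$$

Thus every rotation is admissible. Finish with (P) and a rotation by the angle $0$. The states are now $(0,0)$ and $(\cos^N\vartheta,0)$. Since $\cos^N(\pi/(2N))\to1$, the initial margin gives (b) if $N$ was chosen large.

One of these cases applies because $\lambda\not\sim\mu$.

*Infinitely many rounds.* Let $H_k,M_k$ be the space and operator after round $k$, and let $\omega_k$ be the size of that round. Choose a countable dense subset of each $H_k$ when it is constructed. By a diagonal enumeration, treat in some round every triple $(\lambda,u,1/j)$ with $\lambda\in\Lambda^+$, $j\ge1$ and $u$ in one of these subsets.

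Properties (a) and (b) say that two specified iterates lie in specified open balls. By (8), there is $\bar\omega_k>0$ such that those obtained in round $k$ keep a fixed positive margin under all perturbations of size at most $\bar\omega_k$. With $\bar\omega_0>0$ prescribed, choose

$$\omega_j\le2^{-j}\min_{k<j}\bar\omega_k.$$

Let $H_\infty$ be the completion of $\bigcup H_k$. By (8), for each $r>0$ the resolvents $J_r^{M_k}$ converge uniformly on $H_\infty$ to a firmly nonexpansive map $F_r$. Put $M=F_1^{-1}-I$. The resolvent identity passes to the limit:

$$F_rx=F_1\big(F_rx+(x-F_rx)/r\big).$$

Hence $F_r=J_r^M$. Moreover, $0\in M0$ and $\operatorname{ran}M\subset\bar\omega_0\mathbb B$. In particular, $M$ is everywhere defined. All the recorded estimates hold for $M$.

By (a) and (6), for each $\lambda\in\Lambda^+$ the $\lambda$-orbits of a dense set converge strongly to $0$. By nonexpansiveness, all $\lambda$-orbits do. In particular, $0$ is the only zero.

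By (b), the $\mu$-orbit of $u_*$ comes within $1/2$ of every member of an infinite orthonormal sequence. It has infinitely many terms at mutual distances greater than $\sqrt2-1$, so it does not converge strongly.

*The general case.* For the $j$-th member of $\Lambda^-$, construct such an operator with range in $2^{-j}\mathbb B$, and take the Hilbert direct sum. Resolvents act coordinatewise, so (ii) holds. Assertion (i) holds for finitely supported starting points, and hence for all.

Finally, embed this separable space in the given $H$ and use $\partial\|\cdot\|$ on its orthogonal complement. Every orbit of that operator reaches $0$ in finitely many steps. □

Theorems 2 and 3 give the classification.

**Corollary 1.** *Let $H$ be infinite-dimensional. For any two schedules,*

$$\mathrm{SC}(\lambda)\subset\mathrm{SC}(\mu)\iff\lambda\sim\mu\iff\mathrm{SC}(\lambda)=\mathrm{SC}(\mu).$$

**Remark 1.** If $\sum\mu_n^2=\infty$, the orbit in Theorem 3(ii) converges weakly to $0$ by [2]. The classification concerns all maximal monotone operators. Among subdifferentials there are further equivalences [3], which we do not classify.

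## 5. The Inertial Forward–Backward Method

Let $A:H\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone, and suppose that $M=A+B$ has a zero. We consider (3) with $S=I$. For a fixed $c_0\in(0,1)$, assume

$$0\le\beta_n,\theta_n\le1-c_0,\qquad0<\lambda_n\le2\alpha,\qquad\beta_n+1-\frac{\lambda_n}{2\alpha}\ge c_0. \tag{12}$$

**Theorem 4.** *Under these assumptions the following hold.*

*(i) Let $\beta_n=\theta_n=0$ and $\sum\lambda_n=\infty$. The iteration converges strongly from all starting points and indices if and only if $M\in\mathrm{SC}(\lambda)$.*

*(ii) If $M\in\mathrm{SC}(\mathbf1)$, every sequence generated with $\lambda_n\ge c_0$ and satisfying (4) converges strongly.*

*(iii) Let $M\notin\mathrm{SC}(\mathbf1)$, and let $(\varepsilon_n)$ be nonnegative and summable. There is $u\in H$ such that no sequence generated with $x_0=x_1=u$, $\lambda_n\ge c_0$ and $\theta_n\|x_n-x_{n-1}\|^2\le\varepsilon_n$ converges strongly.*

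**Proof.** Below, $c$ and $C$ are positive constants depending only on $c_0$. Put

$$h_n=1-\beta_n,\quad d_n=x_n-x_{n-1},\quad\delta_n=\theta_n\|d_n\|^2,\quad p_n=T_{\lambda_n}y_n,\quad f_n=y_n-p_n.$$

Then $d_{n+1}=h_n\theta_nd_n-h_nf_n$. Define

$$\kappa_n=\sum_{j\ge n}\prod_{i=n}^jh_i\theta_i,\quad v_n=x_n+\kappa_nd_n,\quad m_n=(1+\kappa_{n+1})h_n,\quad\tau_n=m_n\lambda_n.$$

We have $\kappa_n=m_n\theta_n$, $c_0\le m_n\le1/c_0$ and $v_{n+1}-v_n=-m_nf_n$. It follows that

$$\|v_n-x_n\|^2+\|v_n-y_n\|^2\le C\delta_n,\qquad\kappa_{n+1}\|h_nf_n\|^2\le C(\delta_n+\delta_{n+1}). \tag{13}$$

For $g\in Mw$, the assumptions on $A$ and $B$ give

$$\langle f_n/\lambda_n-g,p_n-w\rangle\ge\langle Ay_n-Aw,p_n-w\rangle\ge-\frac{\|f_n\|^2}{4\alpha}. \tag{14}$$

Let $w_{n+1}=J^M_{\tau_n}w_n$. Write $\Delta v=v_{n+1}-v_n$, $\Delta w=w_{n+1}-w_n$ and $D_n=\|v_n-w_n\|^2$. We apply (14) with $w=w_{n+1}$ and $g=-\Delta w/\tau_n$. Expanding the squares, we obtain

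$$D_{n+1}-D_n\le\frac{\tau_n}{2\alpha}\|f_n\|^2+2\langle\Delta v-\Delta w,v_n-p_n\rangle+\|\Delta v\|^2-\|\Delta w\|^2.$$

The terms without $\Delta w$ add up to

$$m_n\Big(\frac{\lambda_n}{2\alpha}-1-\beta_n+\kappa_{n+1}h_n\Big)\|f_n\|^2-2m_n\langle f_n,v_n-y_n\rangle.$$

Put $\rho_n=\|v_n-p_n\|$. By (12), (13) and Young's inequality,

$$D_{n+1}-D_n\le-c\rho_n^2+2\rho_n\|\Delta w\|-\|\Delta w\|^2+C(\delta_n+\delta_{n+1}).$$

Taking $w_n$ to be a fixed zero $z$ shows that (4) implies $\sum\rho_n^2<\infty$. For any $\tau$-orbit we also get

$$D_{n+1}-D_n\le\min\{\rho_n^2,\ c^{-1}\|w_{n+1}-w_n\|^2\}+C(\delta_n+\delta_{n+1}). \tag{15}$$

Assume (4), and start $w$ at $w_N=v_N$. By (13) and (15), $\sup_{n\ge N}\|x_n-w_n\|\to0$ as $N\to\infty$. Hence $(x_n)$ converges strongly if $M\in\mathrm{SC}(\tau)$.

(i) Here $\tau=\lambda$, so one implication is proved. Conversely, given a $\lambda$-orbit $w$, start the forward–backward iteration at $x_N=w_N$. By (6) and (15), the same supremum tends to zero. Thus $w$ converges strongly if all forward–backward sequences do.

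(ii) Here $c_0^2\le\tau_n\le2\alpha/c_0$. So $\tau\sim\mathbf1$ by Lemma 3, and Theorem 2 applies.

(iii) Let $(u_n)$ be a $\mathbf1$-orbit with no strong limit, and take $x_0=x_1=u_N$. The limits below are taken as $N\to\infty$, uniformly over the admissible parameters.

Since $u_{N-1}-u_N\in Mu_N$, we have

$$\|u_N-T_{\lambda_n}u_N\|\le2\alpha\|u_{N-1}-u_N\|\to0.$$

The maps $T_{\lambda_n}$ are nonexpansive, so induction gives $d_n\to0$ for each fixed $n$. As $\delta_n\le\min\{\varepsilon_n,\|d_n\|^2\}$, we obtain $\sum_n\delta_n\to0$.

Let $w$ be the $\tau$-orbit with $w_1=u_N$. Apply (9) to the interpolations of $(u_{N+n})_{n\ge0}$ and $w$, both started at time $0$. The functions $a,b$ are uniformly bounded. By (6), the speeds satisfy

$$\int\varphi^2\to0,\qquad\int\psi^2\le c_0^{-2}\|u_N-z\|^2.$$

So the uniform distance between the two curves tends to zero. Since $\|u_n-z\|$ converges, (6) then gives $\sum_n\|w_{n+1}-w_n\|^2\to0$. Now (13) and (15) yield $\sup_n\|x_n-w_n\|\to0$.

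If some admissible sequence converged strongly for arbitrarily large $N$, then $(u_n)$ would be Cauchy. Thus $u=u_N$ has the required property for large $N$. □

**Remark 2.** Suppose that $S$ is as in Theorem 1 and the step $r\in(0,2\alpha)$ is constant. Then $I-ST_r$ is $\frac12$-inverse strongly monotone, and (3) is the scheme above for the pair $(I-ST_r,0)$ with step $1$. So (ii) and (iii) apply with $M=I-ST_r$. A nontrivial $S$ together with varying steps is not covered.

## 6. Examples

**Example 1.** The schedules in Table 1 are moderate, so Lemma 3 determines their classes.

**Table 1.** The order of $V_\lambda(t)$ for $t\ge1$.

| Step sizes | Order of $V_\lambda(t)$ |
|---|---|
| $\lambda\in\ell^2\setminus\ell^1$ | $1$ |
| $\lambda_n=n^{-1/2}$ | $\log(1+t)$ |
| $\lambda_n=n^p$, $p>-1/2$ | $t^{(2p+1)/(p+1)}$ |
| $0<a\le\lambda_n\le b$ | $t$ |
| $\lambda_n=q^n$, $q>1$ | $t^2$ |

The first row is the setting of [10–12]. The powers $n^p$ with $p\ge-1/2$ are pairwise inequivalent. Split the rational numbers $p\ge-1/2$ into any two nonempty sets. By Theorem 3, one operator on $\ell^2$ belongs to $\mathrm{SC}((n^p))$ for every $p$ in the first set and for no $p$ in the second.

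**Example 2.** Take $A=0$ and $S=I$. By Theorems 3 and 4, there is an operator $B$ on $\ell^2$ for which every sequence allowed by Theorem 1 converges strongly, while the proximal point algorithm with $\lambda_n=2^n$ has an orbit that converges only weakly.

**Example 3.** Doubling all steps can change the class. Let $T_1=4$ and $T_{j+1}=T_j^2$. Use unit steps on each interval $(T_j,2T_j]$. Fill each remaining interval with finitely many steps whose squares sum to at most $1$. Then

$$V_\lambda(2T_{j+1})\ge T_j^2,\qquad V_{2\lambda}(2T_{j+1})=4V_\lambda(T_{j+1})=O(T_j).$$

Hence $\lambda\not\sim2\lambda$.

**Example 4.** Outside the moderate case, $V_\lambda$ does not determine the class. Let $t_n=2^{n^2}$ for $n\ge1$, and let $\mu_n=2^n$. Both $V_\lambda$ and $V_\mu$ have order $t^2$. However, the function

$$\varphi(t)=\min\{1/t_n,1/t\}\,1_{(0,t_{n+1}]}(t)$$

satisfies $\|\varphi\|_\lambda\ge(2n+1)\log2$ and $\|\varphi\|_\mu=O(\sqrt n)$. Thus $\lambda\not\sim\mu$.
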